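# Language Model Distillation from Imperfect Teachers: The Limits of Action-Space Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal difference distillation can be run on a reduced action space. Yu, Li and Zhang showed that keeping the teacher's top-$p$ tokens loses at most $H\log(1/p)$ in soft value, where $H=1/(1-\gamma)$, provided the teacher is exactly optimal. We ask how far this guarantee extends when the teacher is only $\epsilon$-optimal at every state. We consider teachers whose sorted next-token probabilities are the same at all states, with mass $p$ on the top $k$ tokens.

We compute the worst-case loss of top-$p$ truncation exactly. It exceeds $H\log(1/p)$ by at least $H\epsilon(1-p)/p$, and no deterministic choice of $k$ tokens does better. We then construct a single reward under which every policy using $k$ tokens per state loses at least $H\Lambda(\epsilon)-\epsilon$, where $\Lambda(\epsilon)$ is an explicit truncated Rényi entropy of order $1+1/\epsilon$. For fixed sorted probabilities, random candidate sets attain this bound with $\epsilon$ replaced by $\epsilon+O(\sqrt\epsilon)$, up to an additive term logarithmic in $H$.

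If the teacher is only known to be $e^{-\beta H}$-optimal from the prompt, we find the exact limit of the minimax loss per token. Unless the teacher is uniform, this limit exceeds $\log(1/p)$ for every $\beta>0$.

## 1 Introduction

Distillation trains a small language model to imitate a large one. Behavior cloning, the usual approach, can compound errors over a long response (Ross and Bagnell 2010). Temporal difference (TD) methods such as IQ-Learn (Garg et al. 2021) account for the future effect of each token, but their backups range over the whole vocabulary. Yu, Li and Zhang (2025) proposed to back up over the teacher's top-$p$ tokens only. Their Proposition 4 shows that this changes the optimal soft $Q$-function by at most $\kappa(p)=\frac{\gamma}{1-\gamma}\log(1/p)$.

Their proof assumes that the teacher is exactly optimal. Without that assumption there is a second source of loss. The teacher stays inside its own top-$p$ sets for $t$ steps with probability only $p^t$. The reduced problem therefore lives on states that the teacher rarely visits, and a good teacher may be wrong there.

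The closest earlier work falls into two groups.

(i) *Truncation.* Gareev et al. (2024) bound the divergence between locally and globally normalized truncations of a given model. Chen, Hagrass and Klusowski (2024) let an adversary perturb each next-token distribution in total variation, and find that truncation is approximately minimax for log-likelihood. Their adversary has a separate budget at each state, so the game decouples. A bound on the teacher's value couples all states, and this changes the answer. Recent studies of how top-$k$ distillation treats the tail include Huang and Wei (2026) and Zucchet and Linderman (2026).

(ii) *Random candidates.* Sampled actions and tokens are used in planning (Hubert et al. 2021) and in distillation (Anshumann et al. 2025). For a single distribution, Barnes et al. (2024) identify the unbiased $k$-sparse approximation of least expected KL divergence. It is the resampling scheme of Fearnhead and Clifford (2003), and it is one endpoint of the family of rules below.

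We know of no earlier minimax analysis of candidate sets under an imperfect teacher. We ask: given $k$ candidates per state and a teacher of known accuracy, what is the best guarantee any choice of candidates can offer? The answer is governed by a function $\Lambda$ that rises from $\log(1/p)$ to a finite Shannon-type limit $\lambda$. In contrast, the worst-case loss per token of top-$p$ truncation grows linearly in the teacher's error.

## 2 Preliminaries

**MDP notations.** The vocabulary $\mathcal A$ has $n$ tokens. A state is the prompt $s_0$ followed by finitely many tokens, and action $a$ leads from $s$ to $sa$. The discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. A reward is any bounded function $r(s,a)$. Logarithms are natural, and $\mathrm{kl}$ is the binary KL divergence.

**Policy.** The teacher $\pi$ has probabilities bounded away from zero. We write $\mu$ for the soft-optimal policy, which need not equal $\pi$, and $\nu$ for a general policy.

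**Soft value functions.** For trajectories started at $s$, let

$$V^\nu(s)=\mathbb E_\nu\sum_{t\ge0}\gamma^t\big[r(s_t,a_t)-\log\nu(a_t|s_t)\big],\qquad D_s(\nu\|\mu)=\mathbb E_\nu\sum_{t\ge0}\gamma^t\,\mathrm{KL}\big(\nu(s_t)\|\mu(s_t)\big).$$

We omit the subscript of $D$ at the prompt. Let $V^\star=\sup_\nu V^\nu$. The soft Bellman equation reads $\log\mu(a|s)=r(s,a)+\gamma V^\star(sa)-V^\star(s)$. Telescoping it gives the standard identity

$$V^\star(s)-V^\nu(s)=D_s(\nu\|\mu).\tag{1}$$

Conversely, any $\mu$ bounded away from zero is soft-optimal for $r=\log\mu$.

## 3 Method

### 3.1 Notation Setup

**Definition 1 (profile).** The teacher has *profile* $q=(q_1\ge\dots\ge q_n>0)$ if $\pi(s)$ is a permutation of $q$ at every state. Fix $1\le k<n$ and put $p=q_1+\dots+q_k$. The top-$p$ set then consists of the $k$ likeliest tokens.

Propositions 2–5 assume a teacher with profile $q$.

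**Definition 2 (rules and gap).** A *$k$-rule* is a random family of candidate sets $A(s)$ with $1\le|A(s)|\le k$. Its law may depend on the teacher, on $\gamma$ and on the promised accuracy, but not on $r$. Let $V_A^\star$ be the optimal soft value among policies supported on $A$, and put

$$\mathrm{gap}(r,A)=V^\star(s_0)-V^\star_A(s_0).$$

Thus we grant the student an exact solution of the reduced MDP. In this notation, the bound of Yu et al. says that top-$p$ has gap at most $H\log(1/p)$ when $\pi=\mu$.

**Definition 3 (minimax gap).** The teacher is *$\epsilon$-optimal* if $V^\star(s)-V^\pi(s)\le\epsilon$ for all $s$. Let

$$G(\epsilon)=\inf_{k\text{-rules}}\ \sup_{r:\ \pi\text{ is }\epsilon\text{-optimal}}\mathbb E\,\mathrm{gap}(r,A).$$

Define $G_0(\delta)$ in the same way under the weaker promise $V^\star(s_0)-V^\pi(s_0)\le\delta$.

**Definition 4 (truncated Rényi entropy).** For $b\in(0,\infty]$, put $\alpha=1+1/b$. Let $\tau$ be the unique solution of $\sum_a\min\{1,(q_a/\tau)^\alpha\}=k$, and set

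$$u_a=\max\{q_a,\tau\},\qquad x_a=(q_a/u_a)^\alpha,\qquad Z=\sum_a x_au_a .$$

For $0<b<\infty$, define

$$\Lambda(b)=(1+b)\log(1/Z).$$

Put $\Lambda(0)=\log(1/p)$. Put $\Lambda(\infty)=\lambda=\sum_aq_a\log(u_a/q_a)$, with $u$ computed at $b=\infty$.

The numbers $x_a$ sum to $k$ and will serve as inclusion probabilities.

**Proposition 1 (properties of $\Lambda$).** For $0\le b<\infty$,

$$\Lambda(b)=\min_v\big\{\mathbb E\,\mathrm{KL}(v\|q)+b\,\mathrm{KL}(\mathbb Ev\,\|q)\big\},\tag{2}$$

where $v$ ranges over random probability vectors with at most $k$ nonzero entries. The function $\Lambda$ is continuous on $[0,\infty]$, concave and nondecreasing, and $\Lambda(b)/(1+b)$ is nonincreasing. Moreover $\lambda\le\log(n/k)$, and $\lambda>\log(1/p)$ unless $q$ is uniform.

**Remark on $\Lambda$.** For $k=1$ we have $Z=\|q\|_\alpha$, so $\Lambda(b)$ is the Rényi entropy of order $\alpha$. In that case (2) is its classical variational formula (see van Erven and Harremoës 2014). The two terms of (2) are the cost of being sparse and the cost of drifting away from the teacher.

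### 3.2 Optimality in the Top-$p$ MDP

**Proposition 2 (exact loss of deterministic rules).** For $\epsilon\ge0$, let $p_\epsilon\in(0,p]$ solve

$$\mathrm{kl}(p\|p_\epsilon)=(1-\gamma p)\,\epsilon .$$

Over rewards for which the teacher is $\epsilon$-optimal, the largest gap of the top-$p$ rule is exactly $H\log(1/p_\epsilon)$. Every deterministic $k$-rule has worst-case gap at least this large. Furthermore,

$$H\log(1/p_\epsilon)\ \ge\ H\log(1/p)+H\epsilon\,\frac{1-p}{p}.$$

A $Q$-value gap is $\gamma$ times the value gap at the next state. The sharp form of the bound of Yu et al. for an $\epsilon$-optimal teacher is therefore $\kappa(p_\epsilon)$. Their constant is exact at $\epsilon=0$. For $\epsilon>0$, the mask multiplies the teacher's total error by the horizon.

### 3.3 Optimality under Any Candidate Sets

**How much of this loss can be avoided by choosing the candidates differently?** Our main lower bound allows the candidates to be random, to vary in number, and even to depend on the reward. Define the *mean support size* of $\nu$ as $(1-\gamma)\mathbb E_\nu\sum_t\gamma^t|\operatorname{supp}\nu(s_t)|$.

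**Proposition 3 (lower bound).** For every $\epsilon>0$ there is a reward $r=\log\pi-c$, with $0\le c\le\lambda$, for which the teacher is $\epsilon$-optimal and every policy $\nu$ of mean support size at most $k$ satisfies

$$V^\star(s_0)-V^\nu(s_0)\ \ge\ H\Lambda(\epsilon)-\epsilon .$$

The hidden cost $c$ is charged when the text has been too predictable for too long. It is the increment of the running maximum of a log-likelihood ratio, in the spirit of Page's (1954) change detector. The teacher seldom sets new records. A sparse policy must either keep setting them or spend its few candidates on unlikely tokens. The construction makes every candidate set equally costly at best.

**Proposition 4 (upper bound).** For $\epsilon>0$, put

$$\epsilon^+=\epsilon+\sqrt{8\epsilon/p}+\min\{\epsilon,\lambda\}/p .$$

For every reward under which the teacher is $\epsilon$-optimal, Algorithm 1 with $b=\epsilon^+$ satisfies

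$$\mathbb E\,\mathrm{gap}\ \le\ H\Lambda(\epsilon^+)+\epsilon^+\big[2+\log\big(2+H\log(1/p)\big)\big].$$

Together, the two propositions give

$$\boxed{\ \Lambda(\epsilon)\ \le\ \liminf_{\gamma\to1}\frac{G(\epsilon)}{H}\ \le\ \limsup_{\gamma\to1}\frac{G(\epsilon)}{H}\ \le\ \Lambda(\epsilon^+).\ }$$

By Proposition 1, the two ends differ by a factor of at most $(1+\epsilon^+)/(1+\epsilon)$. This factor tends to $1$ as $\epsilon\to0$ and as $\epsilon\to\infty$. If $p\ge1/2$, it is at most $5$ for every $\epsilon$ and every profile. **The teacher's accuracy thus selects the order of the entropy that sparsity must pay.**

**Remark on varying profiles.** Propositions 3 and 4 extend to profiles and budgets $k(s)<n$ that depend on the state. The lower bound then holds for policies with at most $k(s)$ tokens at $s$, with the infimum of $\Lambda$ over states. The upper bound holds with the suprema of $\Lambda$ and $\lambda$ and the infimum of $p$. The appendix notes the changes.

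### 3.4 Optimality under Weaker Assumptions

A teacher is usually evaluated only on its own generations. Under that promise we can find the limit exactly.

**Proposition 5 (exact rate from the prompt).** For fixed $q$, $k$ and $\beta>0$,

$$\lim_{\gamma\to1}\frac{G_0(e^{-\beta H})}{H}=\Gamma(\beta):=\sup_{b>0}\Big\{\int_0^1\Lambda(b/z)\,dz-b\beta\Big\}.$$

The limit tends to $\lambda$ as $\beta\to0$ and to $\log(1/p)$ as $\beta\to\infty$. Unless $q$ is uniform, $\Gamma(\beta)>\log(1/p)$ for every $\beta$. Every deterministic $k$-rule has unbounded worst-case gap under this promise, for every $\delta>0$.

So for a nonuniform teacher, even an exponentially small error from the prompt rules out the rate $\log(1/p)$.

The evidence for sparsity in Yu et al. (their Figure 1) is an average of sorted probabilities along the teacher's generations. Our last result shows what such an average guarantees. Write $\lambda(q)$ to display the dependence on the profile.

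**Proposition 6 (average sparsity).**

(i) For any teacher, let $\bar q$ be the average of its sorted probabilities under its normalized discounted occupancy. Then

$$\inf_{k\text{-rules}}\ \sup_r\ \mathbb E\big[V^\pi(s_0)-V_A^\star(s_0)\big]=\mathbb E_\pi\sum_t\gamma^t\lambda(\pi(s_t))\ \le\ H\lambda(\bar q).$$

Algorithm 1 with $b=\infty$ attains the infimum.

(ii) For every $q$, $b\in(0,\infty)$ and $\delta\in(0,1)$, there is an exactly optimal teacher with two properties. With probability at least $1-\delta$, its sorted probabilities equal $q$ along its entire trajectory. Yet every choice of at most $k$ candidates per state has gap at least $H\Lambda(b)-b\log(1/\delta)-\lambda(q)$.

For fixed $q$ and $\delta$, taking $b=\sqrt H$ makes the bound in (ii) equal to $(1-o(1))H\lambda(q)$. Under average sparsity, the right constant is therefore $\lambda$, even for a perfect teacher.

## 4 Implementation

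The rule used in our upper bounds needs only the teacher's probabilities at the current state. It is systematic sampling (Madow 1949) with the inclusion probabilities of Definition 4.

**Algorithm 1 (tilted candidate sets).** Given $k$ and $b$, do the following independently at each state $s$.

1. Compute $x_a=\min\{1,(\pi(a|s)/\tau)^{1+1/b}\}$, with $\tau$ chosen so that $\sum_ax_a=k$.
2. Lay half-open intervals of lengths $x_a$ end to end along $[0,k)$.
3. Draw $U$ uniformly from $[0,1)$. Let $A(s)$ contain the tokens whose intervals meet $\{U,U+1,\dots,U+k-1\}$.

The set is drawn once per state and replaces the top-$p$ mask. Rewards are unchanged. At $b=\infty$ this is the unbiased scheme of Fearnhead and Clifford and of Barnes et al. By Proposition 6(i), that choice has expected gap at most $\epsilon+H\lambda$ without knowing $\epsilon$.

## 5 Impact of $\epsilon$

Consider a teacher that spreads mass $0.9$ evenly over $k=7$ tokens and mass $0.1$ evenly over $7000$ others. Here $\lambda\approx1.02$. The table evaluates our formulas for the gap per token as $\gamma\to1$. It contains no experimental data.

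| $\epsilon$ (nats) | 0 | 1 | 10 | 100 |
|---|---|---|---|---|
| Top-$p$, exact worst case | 0.11 | 0.33 | 1.44 | 11.47 |
| Lower bound for all rules, $\Lambda(\epsilon)$ | 0.11 | 0.21 | 0.72 | 0.98 |
| Upper bound, $\Lambda(\epsilon^+)$ | 0.11 | 0.55 | 0.85 | 0.99 |

Top-$p$ is competitive for very accurate teachers and falls far behind for less accurate ones.

## 6 Conclusion

For a perfect teacher with a fixed profile, the top-$p$ guarantee cannot be improved. For an imperfect one, deterministic masks amplify the error by the horizon, random masks avoid this, and all masks pay a truncated Rényi entropy.

We have not closed the difference between $\Lambda(\epsilon)$ and $\Lambda(\epsilon^+)$. Our bounds are worst-case over rewards and concern policies confined to their candidate sets. They do not address optimization error, student capacity, or methods that sample tokens only to estimate a full-vocabulary objective.

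# Technical Appendix

## A Omitted Proofs

### A.0 Common Facts

We use Ville's inequality: a nonnegative martingale started at $1$ ever reaches $e^z$ with probability at most $e^{-z}$.

With the notation of Definition 4, put

$$w_a=u_a/Z,\qquad \tilde q_a=x_aw_a,\qquad \ell_a=\log(w_a/q_a),\qquad K(b)=\mathrm{KL}(\tilde q\|q).$$

The vector $\tilde q$ is a probability vector. At $b=\infty$ we have $Z=1$ and $\tilde q=q$. Permuting these vectors as the teacher does at $s$ defines $w(a|s)$, $\tilde\pi(a|s)$ and $\ell(s,a)$. We abbreviate $\ell_t=\ell(s_t,a_t)$.

**Sparse vectors.** Call $a$ *heavy* if $q_a\ge\tau$. Heavy tokens have $x_a=1$, and all others have $u_a=\tau$. Hence $Z=k\tau+\sum_a(u_a-\tau)$. Every token set $B$ therefore satisfies

$$w(B)\le1+(|B|-k)\,\tau/Z,\tag{3}$$

with equality if $B$ contains all heavy tokens. For a probability vector $v$, the log-sum inequality gives $\sum_av_a\log(v_a/w_a)\ge-\log w(\operatorname{supp}v)$. Thus

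$$\mathrm{KL}(v\|q)\ \ge\ \mathbb E_v\ell-(|\operatorname{supp}v|-k)\,\tau/Z.\tag{4}$$

Applying (3) to the top $k$ tokens gives $Z\ge p$, and $x_au_a\le q_a$ gives $Z\le1$. It follows that $q_a\le w_a\le1$, so $0\le\ell_a\le\log(1/q_n)$.

**The tilt.** We have $\tilde q_a/q_a=(q_a/u_a)^{1/b}/Z\le1/Z$. For finite $b$, taking logarithms yields

$$\ell_a+b\log(\tilde q_a/q_a)=\Lambda(b)\quad\text{for every }a.\tag{5}$$

In particular, $\mathbb E_{\tilde q}\ell=\Lambda(b)-bK(b)$ and $b\log(\tilde q_a/q_a)\le\Lambda(b)$. Also $K(b)\le\log(1/p)$.

**Averaging over the rule.** Algorithm 1 selects exactly $k$ tokens, includes $a$ with probability $x_a$, and always includes the heavy tokens. By the equality case of (3),

$$\nu_A(a|s)=w(a|s)\,\mathbf 1\{a\in A(s)\}$$

is a policy, and its mean is $\tilde\pi$. No trajectory visits a state twice, and the sets are independent. After averaging over $A$, the trajectory of $\nu_A$ therefore has the law of $\tilde\pi$. Along that trajectory $\nu_A=w$, so (1) gives

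$$\mathbb E\,\mathrm{gap}\ \le\ \mathbb E_{\tilde\pi}\sum_t\gamma^t\Big[\ell_t+\log\frac{\pi(a_t|s_t)}{\mu(a_t|s_t)}\Big].\tag{6}$$

This remains valid when $b$ depends on the state.

### A.1 Proposition 1

Let $0<b<\infty$, let $v$ be admissible, and put $\bar v=\mathbb Ev$. By (4), $\mathbb E\,\mathrm{KL}(v\|q)\ge\mathbb E_{\bar v}\ell$. Also $\mathrm{KL}(\bar v\|q)\ge\mathbb E_{\bar v}\log(\tilde q/q)$. By (5), the objective in (2) is at least $\Lambda(b)$. The vector $v=w\mathbf 1_A$ from Algorithm 1 attains equality. At $b=0$, the minimum is $\log(1/p)$, attained by normalizing the top $k$ entries.

Thus $\Lambda$ is a minimum of affine functions $a_0+a_1b$. Convexity of KL gives $a_0\ge a_1\ge0$. This proves concavity and both monotonicity claims. The bound $\Lambda(b)\le(1+b)\log(1/p)$ gives continuity at zero.

The unbiased choice of $v$ gives $\Lambda(b)\le\lambda$. The root $\tau$ is continuous in $\alpha$, so $\Lambda(b)\ge\mathbb E_{\tilde q}\ell\to\lambda$ as $b\to\infty$.

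Now take $b=\infty$. Averaging (3) over all $k$-sets gives $\sum_aw_a\le n/k$. Jensen's inequality then gives $\lambda\le\log(n/k)$.

Suppose $\lambda=\log(1/p)$. Then almost every realization of $v=w\mathbf 1_A$ attains the minimum divergence $\log(1/p)$, which forces $v=q\mathbf 1_A/p$. Every token is selected with positive probability, so $w=q/p$. A heavy token would have $w_a=q_a$, so there are none. Hence $w$ is constant and $q$ is uniform. ∎

### A.2 Proposition 2

**Lower bound.** Fix deterministic sets $A$, and let $\mathcal T$ be the tree of states reachable through them. Put $m(s)=\pi(A(s)|s)\le p$.

Outside $\mathcal T$, let $\mu=\pi$. On $\mathcal T$, obtain $\mu$ by multiplying the teacher's probabilities on $A(s)$ by $p_\epsilon/p$ and rescaling the others by a common factor. Take $r=\log\mu$. On $\mathcal T$,

$$\mathrm{KL}(\pi(s)\|\mu(s))=\mathrm{kl}(m\,\|\,mp_\epsilon/p)\le\mathrm{kl}(p\|p_\epsilon)=(1-\gamma p)\epsilon .$$

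The inequality is data processing: keep a Bernoulli success with probability $m/p$.

From any state, the teacher is in $\mathcal T$ after $t$ steps with probability at most $p^t$. By (1), it is $\epsilon$-optimal. A policy supported on $A$ stays in $\mathcal T$ and pays at least $-\log\mu(A(s)|s)\ge\log(1/p_\epsilon)$ at every step.

**Upper bound.** Let $A$ be the top-$p$ sets and let $\nu$ be the teacher conditioned on them. Put $d(s)=\mathrm{KL}(\pi(s)\|\mu(s))$ and $\Phi(s)=D_s(\pi\|\mu)\in[0,\epsilon]$. Since $\pi\ge p\nu$,

$$d(s)\le\Phi(s)-\gamma p\,\mathbb E_{a\sim\nu(s)}\Phi(sa).$$

Summing along $\nu$ gives

$$\mathbb E_\nu\sum_t\gamma^td(s_t)\le\Phi(s_0)+(1-p)\sum_{t\ge1}\gamma^t\,\mathbb E_\nu\Phi(s_t)\le H(1-\gamma p)\epsilon.\tag{7}$$

At a state $s$, write $z=\mathrm{KL}(\nu(s)\|\mu(s))$ and $m=\mu(A(s)|s)$, so that $m\ge e^{-z}$. The chain rule for KL gives

$$d(s)\ge\mathrm{kl}(p\|m)+p(z+\log m)=p\log p+pz+(1-p)\log\frac{1-p}{1-m}\ge\mathrm{kl}(p\|e^{-z}).$$

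The last expression is convex in $z>0$ and strictly increasing for $z\ge\log(1/p)$. Let $\bar z=D(\nu\|\mu)/H$. Jensen's inequality and (7) give $\mathrm{kl}(p\|e^{-\bar z})\le(1-\gamma p)\epsilon$. Hence $\bar z\le\log(1/p_\epsilon)$.

Finally, $p_\epsilon\le p$ implies $\mathrm{kl}(p\|p_\epsilon)\le p\log(p/p_\epsilon)$, which gives the displayed estimate. ∎

### A.3 Proposition 3

Take $b=\epsilon$. Along a trajectory from the prompt, define

$$X_t=b\log\frac{\tilde\pi(a_t|s_t)}{\pi(a_t|s_t)},\qquad S_t=\sum_{j<t}X_j,\qquad C_t=\max_{0\le j\le t}S_j .$$

Put $c(s_t,a_t)=c_t=C_{t+1}-C_t$. This is well defined because a state records its history. Since $X_t\le\lambda$, we have $0\le c\le\lambda$. For $r=\log\pi-c$, every policy satisfies

$$V^\nu(s)=-D_s(\nu\|\pi)-\mathbb E_\nu\sum_t\gamma^tc_t\le0,\tag{8}$$

where the trajectory starts at $s$. In particular, $V^\star\le0$.

**The teacher.** Start at any state $s$ of depth $t$. Under $\pi$, the process $\exp((S_j-S_t)/b)$, $j\ge t$, is a nonnegative martingale started at $1$. Since $C_t\ge S_t$, Ville's inequality gives

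$$-V^\pi(s)\le\mathbb E_\pi[C_\infty-C_t]\le\mathbb E_\pi\sup_{j\ge t}(S_j-S_t)\le\int_0^\infty e^{-z/b}\,dz=\epsilon .$$

So the teacher is $\epsilon$-optimal, and $V^\star(s_0)\ge-\epsilon$.

**The student.** On every trajectory, summation by parts gives

$$\sum_t\gamma^tc_t=(1-\gamma)\sum_t\gamma^tC_{t+1}\ge(1-\gamma)\sum_t\gamma^tS_{t+1}=\sum_t\gamma^tX_t .$$

If $\nu$ has mean support size at most $k$, summing (4) gives $D(\nu\|\pi)\ge\mathbb E_\nu\sum_t\gamma^t\ell_t$. By (8) and (5),

$$-V^\nu(s_0)\ge\mathbb E_\nu\sum_t\gamma^t(\ell_t+X_t)=H\Lambda(\epsilon).$$

Adding $V^\star(s_0)\ge-\epsilon$ finishes the proof. With varying profiles, $\ell_t+X_t$ equals the value of $\Lambda(\epsilon)$ at $s_t$, and the same argument applies. ∎

### A.4 Proposition 4

Let $d(s)=\mathrm{KL}(\pi(s)\|\mu(s))$. We first bound how much of the teacher's error another policy can encounter.

**Step 1: a transfer inequality.** We claim that any policy $\nu$ with $D=D(\nu\|\pi)$ satisfies

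$$\mathbb E_\nu\sum_t\gamma^td(s_t)\le\epsilon\big[D+\log(2+D)+2\big].\tag{9}$$

The proof uses Khasminskii's (1959) moment argument. Let $N$ be independent of the trajectory, with $\Pr(N\ge t)=\gamma^t$. Put $W_t=\sum_{j=t}^Nd(s_j)$ and $W=W_0$. From every starting state, $\mathbb E_\pi W\le\epsilon$ by (1). Moreover,

$$W^m\le m\sum_{t\le N}d(s_t)\,W_t^{m-1}.$$

Condition each term on $s_t$ and on $N\ge t$. Since $N$ is memoryless, induction gives $\mathbb E_\pi W^m\le m!\,\epsilon^m$ from every state. Hence $\mathbb E_\pi e^{\xi W}\le1/(1-\xi\epsilon)$ for $0<\xi<1/\epsilon$.

The KL divergence between the laws of $(N,a_0,\dots,a_N)$ under $\nu$ and under $\pi$ equals $D$. The variational inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$ therefore gives

$$\xi\,\mathbb E_\nu W\le D-\log(1-\xi\epsilon).$$

Choose $\xi\epsilon=(1+D)/(2+D)$. Since $D+\log(2+D)\le2(1+D)$, this proves (9).

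**Step 2: one state.** Take $b=\epsilon^+$, write $K=K(b)$, and set

$$\theta=1/Z+\sqrt{2/(Z\epsilon)}.$$

Fix a state and identify the teacher there with $q$. Because $\tilde q\le q/Z$, the vector $\sigma=(\theta q-\tilde q)/(\theta-1)$ is a probability vector. Thus

$$\mathbb E_{\tilde q}\log\frac q\mu-\theta\,d(s)=(\theta-1)\,\mathbb E_\sigma\log\frac\mu q\le(\theta-1)\,\mathrm{KL}(\sigma\|q)\le\frac{\chi^2(\tilde q\|q)}{\theta-1}.$$

The last step uses $\mathrm{KL}\le\chi^2$. The function $z\log z-z+1$ has second derivative at least $Z$ on $(0,1/Z]$, so $\chi^2(\tilde q\|q)\le2K/Z$.

**Step 3: summation.** Insert Step 2 into (6), and apply (9) to $\tilde\pi$, for which $D=HK$. This gives

$$\mathbb E\,\mathrm{gap}\le H\Lambda(b)+HK\Big[\theta\epsilon+\frac{2}{Z(\theta-1)}-b\Big]+\theta\epsilon\big[2+\log(2+HK)\big].$$

By the choice of $\theta$,

$$\theta\epsilon+\frac{2}{Z(\theta-1)}\le\epsilon+\epsilon(1/Z-1)+\sqrt{8\epsilon/p}.$$

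The middle term is at most $\epsilon/p$. It is also at most $\epsilon\log(1/Z)/Z\le\lambda/p$, because $\log(1/Z)=\Lambda(b)/(1+b)$ and $\epsilon\le b$. So the bracket multiplying $HK$ is nonpositive, and $\theta\epsilon\le b$. The claim follows from $K\le\log(1/p)$.

With varying profiles, use the infimum of $Z$ over states and replace $HK$ by $D(\tilde\pi\|\pi)$. ∎

### A.5 Proposition 5

Put $\delta=e^{-\beta H}$. Fix $b>0$, and use the parameter $b_t=b\gamma^{-t}$ at depth $t$. Define

$$F(b)=\int_0^1\Lambda(b/z)\,dz,\qquad I(b)=\int_0^1\frac{K(b/z)}z\,dz=\int_b^\infty\frac{K(z)}z\,dz .$$

By (5), $K(z)\le\lambda/z$. Both integrands on $(0,1]$ are therefore bounded and continuous. Riemann sums over the partition $\{\gamma^t\}$ give, as $\gamma\to1$,

$$\frac1H\sum_t\gamma^t\Lambda(b_t)\to F(b),\qquad\frac1H\sum_tK(b_t)\to I(b).$$

**Lower bound.** Put $y=b\log(b/\delta)$, which is positive for large $H$. By (5),

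$$X_t:=b\log\frac{\tilde\pi(a_t|s_t)}{\pi(a_t|s_t)}=\gamma^t\big(\Lambda(b_t)-\ell_t\big).$$

The partial sums $S_t=\sum_{j<t}X_j$ converge on every trajectory. Define

$$C_t=\Big(\max_{j\le t}S_j-y\Big)_+,\qquad c_t=\gamma^{-t}(C_{t+1}-C_t)\in[0,\lambda],$$

and take $r=\log\pi-c$. Again $V^\star\le0$. Ville's inequality gives

$$-V^\pi(s_0)=\mathbb E_\pi C_\infty\le\int_y^\infty e^{-z/b}\,dz=\delta .$$

For a policy with at most $k$ tokens per state, (4) and $C_\infty\ge S_\infty-y$ give

$$-V^\nu(s_0)\ge\sum_t\gamma^t\Lambda(b_t)-y.$$

Since $y/H\to b\beta$, we obtain $\liminf G_0(\delta)/H\ge F(b)-b\beta$ for every $b$.

**Upper bound.** Suppose $I(b)<\beta$, and choose $\beta'\in(I(b),\beta)$. Run Algorithm 1 with parameters $b_t$ until the log-likelihood ratio of the prefix under $\tilde\pi$ against $\pi$ first exceeds $\beta'H$. On all extensions of such a prefix, switch to the parameter $\infty$. From now on, $\tilde\pi$ denotes the mean policy of this rule. Every finite path has likelihood ratio at most $R=e^{\beta'H}/p$.

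We first bound the second term of (6). Let $\phi(z)=z+e^{-z}-1\ge0$. Then $z\le\phi(z)+\sqrt{2\phi(z)}$. For $z>0$, this follows from $-\log(1-h)-h\ge h^2/2$ with $h=1-e^{-z}$.

Put $z_t=\log(\pi/\mu)(a_t|s_t)$. We have $\mathbb E_\pi\sum_t\gamma^t\phi(z_t)=D(\pi\|\mu)\le\delta$. A change of measure and Cauchy–Schwarz give

$$\mathbb E_{\tilde\pi}\sum_t\gamma^tz_t\le R\delta+\sqrt{2HR\delta}\to0,$$

uniformly over admissible rewards.

Next we bound the probability of switching. In the process that never switches, the log-likelihood increments are independent, with means $K(b_t)\ge0$. By (5), their variances sum to at most $\sum_t\log^2(1/q_n)/b_t^2=O(H)$. Their means sum to $(I(b)+o(1))H$. Kolmogorov's maximal inequality shows that a switch has probability $O(1/H)$.

The conditional mean of $\ell_t$ is $\Lambda(b_t)-b_tK(b_t)\ge0$ before a switch and $\lambda$ after it. Since $\gamma^tb_t=b$, (6) yields

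$$\limsup\frac{G_0(\delta)}H\le F(b)-bI(b)\le\Gamma(\beta)+b\,(\beta-I(b)).$$

The function $I$ is continuous, nonincreasing and tends to zero. Let $b$ decrease to $b^*=\inf\{b:I(b)<\beta\}$. Either $b^*=0$ or $I(b^*)=\beta$. In both cases the last term vanishes.

**Properties of $\Gamma$.** The function $F$ is nondecreasing, with limits $\log(1/p)$ at zero and $\lambda$ at infinity. This gives the two limits of $\Gamma$.

If $q$ is not uniform, Proposition 1 gives $\eta:=\Lambda(1)-\Lambda(0)>0$ and $\Lambda(z)\ge\Lambda(0)+\eta\min\{z,1\}$. Hence $F(b)\ge\log(1/p)+\eta b\log(1/b)$ for $b<1$. Taking $b$ small shows $\Gamma(\beta)>\log(1/p)$.

**Deterministic rules.** Fix any $\delta>0$ and a depth $t$. Charge a cost $c=B$ at the depth-$t$ states of the rule's tree and at all their descendants, where $(\gamma p)^tBH=\delta$. Take $r=\log\pi-c$. Then $0\ge V^\star(s_0)\ge V^\pi(s_0)\ge-\delta$, while $V_A^\star(s_0)\le-\gamma^tBH$. The gap is at least $\delta(p^{-t}-1)$, which is unbounded in $t$. ∎

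### A.6 Proposition 6

**(i)** Use $b=\infty$ at every state, so that $\tilde\pi=\pi$. The averaging argument for (6) gives, for every reward,

$$\mathbb E\,V^{\nu_A}(s_0)=\mathbb E_\pi\sum_t\gamma^t(r-\log w)=V^\pi(s_0)-\mathbb E_\pi\sum_t\gamma^t\lambda(\pi(s_t)).$$

Conversely, take $r=\log w$. By (3) and the log-sum inequality, every policy with at most $k$ tokens per state has value at most zero. The teacher's value is $\mathbb E_\pi\sum_t\gamma^t\lambda(\pi(s_t))$. This proves the equality.

For the inequality, let $x'\in(0,1]^n$ have sum $k$. Then $\sum_au_ax'_a\le k\tau+\sum_a(u_a-\tau)=1$. Therefore

$$\sum_aq_a\log(x_a/x_a')\ge\sum_aq_a(1-x'_a/x_a)=1-\sum_au_ax'_a\ge0 .$$

It follows that $\lambda(q)=\min_{x'}\sum_aq_a\log(1/x'_a)$, which is symmetric and concave in $q$. Jensen's inequality completes (i).

**(ii)** Define $X_t=b\log(\tilde q_{a_t}/q_{a_t})$ and $S_t=\sum_{j<t}X_j$. Put $y=b\log(1/\delta)$, and let $T$ be the first time that $S_t>y$. The teacher uses $q$ before $T$ and the uniform distribution from $T$ on. It is exactly optimal for $r=\log\pi$. By Ville's inequality, $\Pr_\pi(T<\infty)\le\delta$.

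Consider a policy $\nu$ with at most $k$ tokens per state. Before $T$, its KL cost per step is at least the conditional mean of $\Lambda(b)-X_t$, by (4) and (5). From $T$ on, it is at least $\log(n/k)\ge\Lambda(b)$. Finally,

$$\sum_{t<T}\gamma^tX_t=(1-\gamma)\sum_t\gamma^tS_{\min\{t+1,T\}}\le y+\lambda .$$

Hence $D(\nu\|\pi)\ge H\Lambda(b)-y-\lambda$, and (1) gives the claim. ∎
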